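# Risk Aversion and the Cost of Dynamic Consistency against Constant Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent without a prior wants her discounted future payoff to be nearly as high as that of the best of finitely many experts, after every history. We ask how her attitude to risk determines the smallest shortfall she can guarantee. There are finitely many states, actions form a compact convex set, and utility is continuous and concave. Each expert recommends a fixed action that is optimal under some belief, and no belief makes two experts optimal. Let $H$ be the agent's mean time horizon, and measure the shortfall in units of one period's payoff. With commitment the shortfall is bounded. Without commitment we determine it up to a factor $1+o(1)$ and an additive constant. It equals $(R^*+o(1))\ln H$, where $R^*$ is the largest Aumann–Serrano riskiness of following one expert rather than another, under a belief that makes the first optimal. If $R^*=0$, the shortfall is found by iterating explicit one-period maps, and it can grow like $\ln\ln H$ or $\log^*H$. The same formulas give the minimax regret over all subintervals of $H$ periods.

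*Keywords:* experts, sequential ε-optimality, risk aversion, riskiness, adaptive regret

## 1 Introduction

People who receive conflicting advice often compromise. An investor whose advisers disagree buys some of what each recommends, and a forecaster announces a number between two forecasts. A risk-averse person gains from doing so, because the compromise is worth more to her than the average of the recommendations. This gain should make it easier to keep up with the best adviser. However, after one adviser has been right for a long time, she must follow him almost exclusively or fall behind. The gain from compromising is then nearly gone, and the environment may be about to change. How much does risk aversion help someone who wants to do well from every date onwards?

We study this question in the model of Schlag and Zapechelnyuk (2009, 2017). Agent faces an unknown sequence of states chosen by Nature and discounts the future by $\delta$. Her strategy is *sequentially ε-optimal* if, after every history, her normalized discounted future payoff is at most $\varepsilon$ below that of each expert. The 2009 paper attains an $\varepsilon$ of order $(1-\delta)^{1/4}$. It also observes that an Agent with concave utility can replace lotteries by compromises and keep this bound. We ask what the best bound for such an Agent is.

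We assume that there are finitely many states and that each expert recommends a fixed action. Each of these actions is optimal under some belief, and no two are optimal under the same belief. Let $H=1/(1-\delta)$, and write the least attainable $\varepsilon$ as $K/H$. Thus $K$ is the shortfall in units of one period's payoff.

We first show that $K$ is asymptotically the value of a much simpler problem, with two experts, full commitment and no discounting. If Agent may never fall more than $1/H$ behind one expert, how far must she be prepared to fall behind the other? We then solve this problem asymptotically. The ratio $K/\ln H$ converges to the largest riskiness, in the sense of Aumann and Serrano (2008), of following an expert who is optimal rather than one who is not. When this riskiness is zero, $K$ is the loss that Agent accumulates while turning a reserve of $1/H$ into a reserve of one by repeatedly buying insurance. This can be very small. Still, $K$ tends to infinity whenever some expert is not weakly dominated, whereas the shortfall of an Agent who can commit is bounded.

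Our results differ from earlier work in three respects. The first concerns the rate. For mixable losses, Vovk (1990, 1998) obtains bounded regret from the first period. The Fixed Share algorithm of Herbster and Warmuth (1998) has regret $O(\ln H)$ on all intervals of at most $H$ periods, and its analysis gives $K=O(\ln H)$; see also Hazan and Seshadhri (2009) and Cesa-Bianchi et al. (2012). The closest result is that of Adamskiy et al. (2016), who prove that Fixed Share has optimal interval regret for the mix loss when experts are unrestricted. We fix the decision problem and the experts, and find the optimal leading term for that instance. The logarithm is then not always necessary. With squared error and the constant forecasts 0 and 1, for example, $K=\log_2\ln H+O(1)$.

The second concerns the constant. The exponential inequality that defines riskiness is the central condition of van Erven et al. (2015), who use it to obtain fast learning rates. It also defines Lundberg's adjustment coefficient (see Meilijson, 2009). We show that imposing it only at beliefs under which an expert is optimal gives the exact coefficient of $\ln H$.

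The third concerns the method. Trade-offs between the regrets to different benchmarks have been studied by Even-Dar et al. (2008), Kapralov and Panigrahy (2011), Andoni and Panigrahy (2013) and Koolen (2013), with payoffs linear in the action. We show that in our setting the extreme end of the pairwise trade-off determines the cost of dynamic consistency, for any fixed number of experts.

Section 2 gives an example and Section 3 the model. Section 4 contains the reduction to pairs of experts. Sections 5 and 6 treat the logarithmic and the slower rates, Section 7 considers finite horizons, and Section 8 concludes. Proofs are in Appendix A.

## 2 Motivational Example

We adapt the investor of Schlag and Zapechelnyuk (2009). Each week the market either grows or declines. The investor puts a fraction $a$ of a fixed budget into binary calls and the rest into binary puts. Her utility is $v(a)$ after growth and $v(1-a)$ after decline. The function $v$ is continuous, strictly increasing and strictly concave, with $v(0)=0$ and $v(1)=1$. One expert always recommends calls ($a=1$) and the other always recommends puts ($a=0$).

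A risk-neutral investor would suffer a shortfall of order at least $\sqrt H$ (Remark 1). Table 1 shows what risk-averse investors can achieve. Here $\log^*H$ is the number of times the logarithm must be applied to $H$ to obtain a number at most one.

| Utility | $v(c)$ | Least shortfall $K$ |
|---|---|---|
| Constant absolute risk aversion $\beta$ | $(1-e^{-\beta c})/(1-e^{-\beta})$ | $(1+o(1))\,\beta^{-1}\ln H$ |
| Power, $0<\gamma<1$ | $c^\gamma$ | $\ln\ln H/\ln(1/\gamma)+O(1)$ |
| Quadratic | $1-(1-c)^2$ | $\log_2\ln H+O(1)$ |
| Very steep at zero | $2/(2-\ln c)$ | $(1+o(1))\log^*H$ |

Table 1: The cost of dynamic consistency for four investors

The intuition for the second row is as follows. During a long run of growth the investor can give up only about $1/H$ per week relative to the call expert. Suppose she gives up $x$ by buying puts. If the market declines, she gains about $x^\gamma$ on the call expert. She can spend this gain on more puts, so that a second decline yields about $x^{\gamma^2}$, and so on. Starting from $1/H$, she needs about $\ln\ln H/\ln(1/\gamma)$ declines before she can afford a substantial position in puts. Each of these weeks costs her almost one unit relative to the put expert.

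With constant absolute risk aversion, marginal utility at zero is finite. Each decline then multiplies her reserve only by a constant, and she needs a number of weeks of order $\ln H$.

## 3 Preliminaries

In each period $t=1,2,\dots$ Agent chooses an action $a_t$ from a compact convex subset $A$ of a Euclidean space. She then observes a state $\omega_t$ from a finite set $\Omega$ and receives $u(a_t,\omega_t)\in[0,1]$. The function $u(\cdot,\omega)$ is continuous and concave for each $\omega$. There are $N\ge2$ experts. Expert $j$ always recommends $a^j\in A$. We write $u_j(\omega)=u(a^j,\omega)$ and $\mathbf u(\omega)=(u_1(\omega),\dots,u_N(\omega))$. The regret to $j$ in period $t$ is
$$r_t(j)=u_j(\omega_t)-u(a_t,\omega_t).$$

A strategy assigns a lottery over $A$ to each history of actions and states. It is *sequentially ε-optimal* if
$$E\Big[(1-\delta)\sum_{i\ge0}\delta^i\,r_{t+i}(j)\ \Big|\ h_{t-1}\Big]\le\varepsilon$$
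for every expert $j$, every history $h_{t-1}$ and every sequence of future states. Let $\varepsilon^*(\delta)$ be the infimum of the attainable $\varepsilon$, and put
$$H=\frac1{1-\delta},\qquad K(\delta)=H\,\varepsilon^*(\delta).$$

A *plan* is a deterministic strategy that depends only on past states. Our upper bounds are attained by plans and hold along every sequence of states. They therefore also hold when Nature reacts to Agent, provided that the experts are evaluated on the realized states.

For a belief $q\in\Delta(\Omega)$ define
$$V(q)=\max_{a\in A}E_q\,u(a,\omega),\qquad \sigma_j(q)=V(q)-E_q\,u_j,\qquad Q_j=\{q:\sigma_j(q)=0\}.$$
We say that the beliefs in $Q_j$ *justify* expert $j$.

**Assumption A.** *The sets $Q_1,\dots,Q_N$ are nonempty and pairwise disjoint.*

This assumption is maintained everywhere except in Remark 1. Its first part says that no expert is strictly dominated. Its second part holds, for example, if the experts recommend different actions and every belief has a unique optimal action, as in Section 2. By compactness,
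$$m=\min_{j\ne k}\ \min_q\,[\sigma_j(q)+\sigma_k(q)]\in(0,1].$$
We set $\eta=m/2$. The letter $C$ denotes constants that may depend on $A$, $u$ and the experts, but not on $\delta$. In all asymptotic statements the decision problem and the experts are fixed.

**Remark 1.** Disjointness cannot be dropped. Suppose that $q\in Q_j\cap Q_k$ and that $u_j\ne u_k$ with positive probability under $q$. Draw states independently from $q$. Agent's expected payoff is at most $V(q)$, while that of the ex post better of the two experts is
$$V(q)+\tfrac12E\Big|(1-\delta)\sum_{t\ge1}\delta^{t-1}(u_j-u_k)(\omega_t)\Big|.$$
By the central limit theorem, $K(\delta)$ is then of order at least $\sqrt H$. This is the standard lower bound argument (Cesa-Bianchi and Lugosi, 2006).

## 4 Keeping a Reserve

Consider two experts $j\ne k$ and an Agent who can commit and does not discount. For $z\in\mathbb R$ let
$$f_{jk}(z)=\inf_{\text{plans}}\ \sup_{n\ge0,\ \omega_1,\dots,\omega_n}\ \max\Big\{\sum_{t\le n}r_t(j),\ \sum_{t\le n}r_t(k)-z\Big\}.\tag{1}$$
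This is the least reserve $y$ such that Agent can guarantee never to fall more than $y$ behind $j$, nor more than $y+z$ behind $k$. The function $f_{jk}$ is continuous and nonincreasing, and $f_{jk}(z)\le e^{-mz}/m$ (Lemma 3). For $x\in(0,1)$ define
$$\Lambda_{jk}(x)=\min\{z\ge0:f_{jk}(z)\le x\},\qquad \Lambda(x)=\max_{j\ne k}\Lambda_{jk}(x).$$

**Theorem 1.** *Under Assumption A there is a constant $C$ such that, for all $\delta$ close enough to one,*
$$\Lambda(1/H)-C\ln\big(2+\Lambda(1/H)\big)\ \le\ K(\delta)\ \le\ \Lambda(1/H)+C.$$

The theorem follows from two propositions. For $K,\rho\ge0$, call a plan a *$(K,\rho)$-plan* if, along every sequence of states, its total regret to each expert in any $n$ consecutive periods is at most $K+\rho n$.

**Proposition 1.** *There is a constant $C$ such that a $(\Lambda(\rho)+C,\rho)$-plan exists for every $\rho\in(0,1)$.*

The plan is as follows. Agent keeps a score for each expert and adds his payoff to it in each period. No score is allowed to fall more than $L$ below the highest:
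$$s_0=0,\qquad s_t=[s_{t-1}+\mathbf u(\omega_t)]_L,\qquad [s]_L(k)=\max\{s(k),\ \max_i s(i)-L\}.$$
Floors of this kind go back to Page (1954) and Herbster and Warmuth (2001). What permits a small $L$ here is the way the scores are used. Let $M=2+N\ln N/\eta$ and
$$S_\theta(s)=\frac1\theta\ln\sum_ie^{\theta s(i)},\qquad \Psi_j(s)=s(j)+\frac1N\sum_{k\ne j}f_{jk}\big(s(j)-s(k)-M\big).$$
Put $\Phi(s)=\min\{S_\eta(s),\Psi_j(s)\}$, where $j$ is the expert with the highest score, with ties broken by index. In period $t$ Agent chooses an action such that
$$u(a_t,\omega)\ \ge\ \Phi\big([s_{t-1}+\mathbf u(\omega)]_L\big)-\Phi(s_{t-1})-\rho\qquad\text{for all }\omega.\tag{2}$$
We show that such an action exists once $L$ exceeds $\Lambda(\rho)$ by a suitable constant. When the two best scores are close, Agent uses exponential weights, and the gain from compromising pays for the floor. When one expert is far ahead, she keeps a separate reserve against each of his rivals.

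The second proposition shows that no plan does substantially better. Write $\ln^+=\max\{\ln,0\}$.

**Proposition 2.** *There is a constant $C$ such that, if a $(K,\rho)$-plan exists with $0<\rho\le m/8$, then*
$$\Lambda(x)\le K+C+\eta^{-1}\ln^+(\rho/x)\qquad\text{for all }x\in(0,1).$$

## 5 The Role of Riskiness

Let $g:\Omega\to\mathbb R$ be a gamble with $E_qg>0$. If $g$ is negative with positive probability, its Aumann–Serrano riskiness $R_q(g)$ is the unique $R>0$ with
$$E_q\,e^{-g/R}=1.$$
Otherwise we set $R_q(g)=0$. Under a belief that justifies $j$, following $j$ rather than $k$ is a gamble with mean at least $m$. Define
$$R^*=\max_{j\ne k}\ \sup_{q\in Q_j}R_q(u_j-u_k).$$

**Theorem 2.** *Under Assumption A, $R^*$ is finite and*
$$\lim_{\delta\to1}\frac{K(\delta)}{\ln H}=R^*.$$

Agent has no beliefs of her own, yet only the beliefs that justify some expert enter the formula. Under any other belief she can outperform all the experts, and this surplus pays for her caution.

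Return to the investor, and let $\xi=v'(0)/v'(1)\in(1,\infty]$, with one-sided derivatives. If $\xi$ is finite, a probability $q$ of growth justifies the call expert exactly when $q/(1-q)\ge\xi$. A gamble that pays $1$ with probability $q$ and $-1$ otherwise has riskiness $1/\ln(q/(1-q))$. By symmetry, $R^*=1/\ln\xi$. Constant absolute risk aversion gives $\xi=e^\beta$, which is the first row of Table 1.

If $\xi=\infty$, only certainty justifies either expert. Then $R^*=0$, and Theorem 2 says only that $K(\delta)=o(\ln H)$.

## 6 The Role of Cheap Insurance

We have $R^*=0$ exactly when every belief that justifies an expert rules out all states in which another expert beats him. Small amounts of insurance against these states are then very cheap. To measure how cheap, define for $x\ge0$
$$G_{j\omega}(x)=\max\big\{x+u(a,\omega)-u_j(\omega)\ :\ a\in A,\ \ u(a,\omega')\ge u_j(\omega')-x\ \text{ for all }\omega'\big\}.$$
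If Agent holds a reserve $x$ relative to $j$ and may not overdraw it, then $G_{j\omega}(x)$ is the largest reserve she can hold after state $\omega$.

Let $\Omega_{jk}=\{\omega:u_k(\omega)>u_j(\omega)\}$, which is nonempty by Assumption A. The *weight* of a finite, possibly empty, sequence $\omega_1,\dots,\omega_n$ in $\Omega_{jk}$ is $\sum_i(u_k-u_j)(\omega_i)$. For $x\in(0,1)$, let $\Gamma_{jk}(x)$ be the supremum of the weights of the sequences with
$$G_{j\omega_n}\circ\dots\circ G_{j\omega_1}(x)\le1,$$
and put $\Gamma=\max_{j\ne k}\Gamma_{jk}$.

**Theorem 3.** *Suppose that Assumption A holds and $R^*=0$. Then*
$$K(\delta)=(1+o(1))\,\Gamma(1/H)+O(1).$$
*If, in addition, some expert's action is not weakly dominated in $A$, then $\Gamma(1/H)\to\infty$.*

When the maps $G_{j\omega}$ behave like powers, we obtain $K(\delta)$ up to an additive constant. Let $d_j(\omega)=\max_ku_k(\omega)-u_j(\omega)$.

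**Proposition 3.** *Suppose that for every $(j,\omega)$ with $d_j(\omega)>0$ there is $\gamma_{j\omega}\in[0,1)$ such that $G_{j\omega}(x)=\Theta(x^{\gamma_{j\omega}})$ as $x\to0$. Then*
$$K(\delta)=\kappa\ln\ln H+O(1),\qquad \kappa=\max_{(j,\omega):\,d_j(\omega)>0}\frac{d_j(\omega)}{\ln(1/\gamma_{j\omega})},$$
*where terms with $\gamma_{j\omega}=0$ count as zero.*

Suppose that $A$ and $u$ are semialgebraic. Then so is each $G_{j\omega}$, and near zero it is asymptotic to a positive multiple of a power of $x$ (Bochnak et al., 1998). If $R^*=0$, the relevant exponents are below one, by (9) in the Appendix. Hence only three rates are possible.

**Corollary 1.** *If Assumption A holds and $A$ and $u$ are semialgebraic, then $K(\delta)$ is bounded, or equals $\kappa\ln\ln H+O(1)$ with $\kappa>0$, or equals $(R^*+o(1))\ln H$ with $R^*>0$.*

We can now complete Table 1. For the investor, each adverse state has weight one, and the corresponding map is
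$$G(x)=x+v\big(1-v^{-1}(1-x)\big),\qquad 0\le x\le1.$$
Power utility gives $G(x)=\Theta(x^\gamma)$ and quadratic utility gives $G(x)=2\sqrt x$. Proposition 3 yields the second and third rows. The third row is also the problem of forecasting a binary event under squared error.

For $v(c)=2/(2-\ln c)$ we have $G(x)\sim2/\ln(1/x)$. For large $y$, one application of $G$ thus takes the reciprocal of the reserve from $y$ to a number between $\frac13\ln y$ and $\ln y$. Since $\frac13\ln(y/6)\ge\frac16\ln y$ for $y\ge36$, the reciprocal stays within a factor of six of the iterated logarithm of $H$ for as long as it is large. Once the reserve exceeds a fixed positive number, it passes one in a bounded number of steps, because $G(x)-x$ is positive and increasing. So $\Gamma(1/H)=\log^*H+O(1)$, and Theorem 3 gives the last row.

## 7 Finite Horizons

In machine learning, adaptation to change is usually measured by the largest regret on any interval. For an integer $H$, let $K^{\mathrm{int}}(H)$ be the infimum over plans of the largest total regret to any expert, on any subinterval of $\{1,\dots,H\}$, along any sequence of states. By concavity, randomizing does not help.

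**Proposition 4.** *Theorems 1–3 remain true with $K^{\mathrm{int}}(H)$ in place of $K(\delta)$, as $H\to\infty$.*

For instance, consider binary outcomes, squared error, and the constant forecasts 0 and 1. The minimax interval regret is $(1+o(1))\log_2\ln H$, which is exponentially smaller than the guarantee of Fixed Share.

## 8 Discussion and Conclusion

*The value of commitment.* An Agent who evaluates payoffs only in period 1 can use Vovk's Aggregating Algorithm. By Lemma 1 and inequality (4) below, she can earn at least the increment of $S_m$ in every period, with no floor on the scores. Her cumulative regret, and hence her discounted regret, is then at most $(\ln N)/m$. By Theorems 2 and 3, $K(\delta)\to\infty$ whenever some expert is not weakly dominated. In all these problems dynamic consistency multiplies the error by an unbounded factor.

*Choosing the experts.* Schlag and Zapechelnyuk (2009) leave open how the best bound depends on the particular experts, and note that mixtures of existing experts are redundant. Our theorems describe this dependence for constant experts satisfying Assumption A. They also show that a compromise between experts, unlike a lottery over them, need not be redundant. Take the investor with $v(c)=\sqrt c$ and add the expert $a=1/2$, which amounts to holding cash. He is justified by $q=1/2$, so $R^*$ solves
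$$e^{(1-1/\sqrt2)/R}+e^{-1/(\sqrt2R)}=2.$$
The shortfall rises from $\log_2\ln H+O(1)$ to approximately $0.53\ln H$.

*Questions for future research.* Our constants depend on the problem and on $N$, and we have not studied limits in which $N$ grows or $m$ vanishes as $\delta\to1$. It would also be interesting to find the analogue of $R^*$ and $\Gamma$ for a given set of experts whose advice depends on the past.

## Appendix A: Proofs

### A.1 Auxiliary Results

**Lemma 1.** *Let $y\in\mathbb R^\Omega$. There is an action $a$ with $u(a,\omega)\ge y(\omega)$ for all $\omega$ if and only if $E_qy\le V(q)$ for all $q$.*

**Proof.** By the minimax theorem, $\max_a\min_qE_q[u(a,\omega)-y(\omega)]=\min_q[V(q)-E_qy]$. **End of Proof.**

**Lemma 2.** *(a) A $(K,\rho)$-plan is sequentially $(K/H+\rho)$-optimal. (b) If some strategy is sequentially $(K/H)$-optimal, then a $(K,K/H)$-plan exists.*

**Proof.** Part (a) follows from
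$$\sum_{i\ge0}\delta^ir_{t+i}(j)=(1-\delta)\sum_{n\ge1}\delta^{n-1}\sum_{i<n}r_{t+i}(j)\le K+\rho H.$$

For (b), consider the plan that chooses, after each sequence of states, the strategy's expected action given that sequence. Average the strategy's guarantee over Agent's past actions and use concavity. This shows that the plan satisfies $\sum_i\delta^ir_{t+i}(j)\le K$ for all $t$ and $j$ and all sequences.

Let $W_j(h)\le K$ be the supremum of this sum over the continuations of a finite sequence of states $h$. If future states are drawn independently from some $q\in Q_j$, each regret to $j$ has nonnegative mean. Hence $W_j(h)\ge0$. For $h=(\omega_1,\dots,\omega_{t-1})$ we have $W_j(h)\ge r_t(j)+\delta W_j(h\omega_t)$, so
$$r_t(j)\le W_j(h)-W_j(h\omega_t)+K/H.$$
Summing over an interval proves (b). **End of Proof.**

Whenever a pair $j\ne k$ is fixed, we write $g=u_j-u_k$ and $f=f_{jk}$. Then $|g|\le1$, $r_t(k)=r_t(j)-g(\omega_t)$, and
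$$E_qg=\sigma_k(q)-\sigma_j(q)\ge m-2\sigma_j(q).\tag{3}$$
For $\varphi:\mathbb R\to\mathbb R$ define
$$T\varphi(z)=\max_q\big[E_q\,\varphi(z+g(\omega))-\sigma_j(q)\big].$$
The operator $T$ is monotone and convex in $\varphi$, commutes with translations of $z$, and satisfies $T0=0$.

We also need a bound on the increments of $S_\theta$ for $0<\theta\le m$. Let $\pi$ be the probability vector proportional to $(e^{\theta s(i)})_i$. Put $P=\sum_{i<l}\pi_i\pi_l$ and $\bar u=\sum_i\pi_iu_i$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$S_\theta(s+\mathbf u)-S_\theta(s)\le\bar u+\theta\sum_i\pi_i(u_i-\bar u)^2\le\bar u+\theta P.$$
Moreover, $V(q)-E_q\bar u=\sum_i\pi_i\sigma_i(q)\ge\sum_{i<l}\pi_i\pi_l(\sigma_i(q)+\sigma_l(q))\ge mP$. Therefore
$$E_q\,S_\theta(s+\mathbf u)-S_\theta(s)\le V(q)-(m-\theta)P.\tag{4}$$
Let $b_\theta(z)=\theta^{-1}\ln(1+e^{-\theta z})$. Applying (4) to the experts $j$ and $k$ alone gives $Tb_m\le b_m$.

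**Lemma 3.** *The function $f$ is the least function $\varphi$ with $\varphi(z)\ge\max\{0,-z\}$ and $T\varphi\le\varphi$. It is nonincreasing and continuous, and $f(z)\le e^{-mz}/m$.*

**Proof.** Let $\varphi$ have the two properties. Fix $z_0$ and put $z_t=z_{t-1}+g(\omega_t)$. By Lemma 1 there is a plan with
$$u(a_t,\omega)\ge u_j(\omega)+\varphi(z_{t-1}+g(\omega))-\varphi(z_{t-1})\qquad\text{for all }\omega.$$
For this plan, $\sum_{t\le n}r_t(j)\le\varphi(z_0)-\varphi(z_n)$ and $\sum_{t\le n}r_t(k)-z_0\le\varphi(z_0)-\varphi(z_n)-z_n$. Both bounds are at most $\varphi(z_0)$, so $f\le\varphi$. In particular, $f(z)\le b_m(z)\le e^{-mz}/m$.

By (1), $f$ is nonincreasing and 1-Lipschitz, and taking $n=0$ gives $f(z)\ge\max\{0,-z\}$. Suppose that a plan with first action $a$ has value $y$ in (1). Its continuation after $\omega$ shows that $f(z+g(\omega))\le y-u_j(\omega)+u(a,\omega)$. Taking expectations gives $Tf(z)\le y$. Hence $Tf\le f$. **End of Proof.**

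The next lemma shows that it is enough to check $T\varphi\le\varphi$ on the positive half-line.

**Lemma 4.** *Suppose that $\varphi\ge0$, that $T\varphi(z)\le\varphi(z)$ for $z>0$, and that $\varphi(z)\ge c>0$ for $z\le0$. Then $f(z+C)\le\varphi(z)$ for all $z\ge0$, where $C$ depends only on $c$ and $m$.*

**Proof.** Choose $C\ge1$ with $b_m(C-1)\le c$. Let $\psi(z)=b_m(z)$ for $z\le C$, and $\psi(z)=\min\{b_m(z),\varphi(z-C)\}$ for $z>C$. Then $\max\{0,-z\}\le\psi(z)\le b_m(z)$ for all $z$, and $\psi(z)\le\varphi(z-C)$ for $z\ge C-1$.

If $\psi(z)=b_m(z)$, then $T\psi(z)\le Tb_m(z)\le\psi(z)$. Otherwise $z>C$ and $\psi(z)=\varphi(z-C)$. Since $|g|\le1$, we then have $T\psi(z)\le T\varphi(z-C)\le\psi(z)$. Lemma 3 gives $f\le\psi$. **End of Proof.**

### A.2 Proof of Proposition 1

Choose $L_0$ with $Ne^{-\eta L_0}/\eta\le\eta e^{-mM}/N^2$, and set $L=\max\{L_0,M+\Lambda(\rho)\}$. By Lemma 1, an action satisfying (2) exists if
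$$E_q\,\Phi([s+\mathbf u]_L)-\Phi(s)\le V(q)+\rho\qquad\text{for all }s\text{ and }q.\tag{5}$$
Let $j$ be the leader at $s$, and let $\ell\ge0$ be his lead over the second highest score.

*Step 1. Inequality (5) holds if $\Psi_j(s)<S_\eta(s)$.* If $\ell\le1$, then $f_{jk}(z)\ge\max\{0,-z\}$ would give
$$\Psi_j(s)\ge s(j)+(M-1)/N>s(j)+(\ln N)/\eta\ge S_\eta(s).$$
So $\ell>1$, and $j$ is still the unique leader at $s+\mathbf u(\omega)$ and at $[s+\mathbf u(\omega)]_L$.

The floor changes the term of expert $k$ in $\Psi_j$ only if it sets his gap to $L$, and $f_{jk}(L-M)\le\rho$. Hence $\Phi([s+\mathbf u]_L)\le\Psi_j(s+\mathbf u)+\rho$. By Lemma 3,
$$E_q\Psi_j(s+\mathbf u)-\Psi_j(s)\le E_qu_j+\tfrac{N-1}N\sigma_j(q)\le V(q).$$
Since $\Phi(s)=\Psi_j(s)$, this proves (5).

*Step 2. Inequality (5) holds if $S_\eta(s)\le\Psi_j(s)$.* Using $\ln(1+y)\ge y/2$ on $[0,1]$, Lemma 3 and $m=2\eta$, we obtain
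$$e^{-\eta\ell}/m\ \le\ S_\eta(s)-s(j)\ \le\ \Psi_j(s)-s(j)\ \le\ e^{-2\eta(\ell-M)}/m.$$
Thus $\ell\le2M$. The two largest weights $\pi_i$ are then at least $1/N$ and $e^{-mM}/N$. By (4),
$$E_qS_\eta(s+\mathbf u)-S_\eta(s)\le V(q)-\eta e^{-mM}/N^2.$$
The floor raises $S_\eta$ by at most $Ne^{-\eta L}/\eta$, which the last term covers because $L\ge L_0$. Since $\Phi\le S_\eta$, with equality at $s$, this proves (5).

*Step 3. Bounding the regret.* Let $\Delta_t(k)=\Phi(s_t)-s_t(k)$. We have $\max_is(i)\le\Phi(s)\le\max_is(i)+(\ln N)/\eta$, so
$$0\le\Delta_t(k)\le L+(\ln N)/\eta.$$
Also $u_k(\omega_t)\le s_t(k)-s_{t-1}(k)$. Together with (2), this gives $r_t(k)\le\Delta_{t-1}(k)-\Delta_t(k)+\rho$. The regret in $n$ consecutive periods is therefore at most $L+(\ln N)/\eta+\rho n$. **End of Proof.**

### A.3 Proof of Proposition 2

Fix a $(K,\rho)$-plan and a pair $j\ne k$.

*Step 1. An approximate solution of $TF\le F$.* For a finite sequence of states $h$, let $w_i(h)$ be the supremum, over $n\ge0$ and all continuations, of the regret to $i$ in the next $n$ periods minus $\rho n$. Then $0\le w_i(h)\le K$. If $a$ is the plan's action after $h$, then
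$$w_i(h)\ge u_i(\omega)-u(a,\omega)-\rho+w_i(h\omega)\qquad\text{for all }\omega.$$
Put $\underline w=\inf_hw_j(h)$ and
$$F(z)=\inf_h\max\{w_j(h)-\underline w,\ w_k(h)-z\}.$$
The inequalities for $i=j$ and $i=k$ give
$$\max\{w_j(h)-\underline w,\ w_k(h)-z\}\ge u_j(\omega)-u(a,\omega)-\rho+F(z+g(\omega)).$$
Take the expectation under $q$ and then the infimum over $h$. Together with the bounds on $w_k$, this yields
$$TF\le F+\rho,\qquad F(z)\ge\max\{0,-z\},\qquad F(z)=0\ \text{ for }z\ge K.\tag{6}$$
In particular, $TF(z)=F(z)=0$ for $z\ge K+1$.

*Step 2. Removing the error $\rho$.* Write $b=b_\eta$ and $\pi(z)=1/(1+e^{\eta z})$. Then
$$b(z+g)-b(z)=\eta^{-1}\ln\big(1+\pi(z)(e^{-\eta g}-1)\big)\le\pi(z)(\eta-g).$$
By (3), the expectation of the right side is at most $2\sigma_j(q)-\eta\pi(z)$. With $\theta=2\rho/\eta\le1/2$, it follows that
$$T(\theta b)(z)\le\theta b(z)-2\rho\,\pi(z).$$
Note that $2\pi(z)\ge1$ for $z\le0$. Define
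$$\varphi(z)=\tfrac12F(z-1)+\tfrac12\theta\,b(z-K-2).$$
For $z\le K+2$, the surplus in the second term offsets the error in the first. For $z>K+2$, the first term has no error. By convexity of $T$ we get $T\varphi\le\varphi$. Also $\varphi(z)\ge1/2$ for $z\le0$. Lemma 4 gives
$$f(K+2+y+C)\le\varphi(K+2+y)\le\rho\,e^{-\eta y}/\eta^2\qquad\text{for all }y\ge0.$$
Taking $y=\eta^{-1}\ln^+(\rho/(\eta^2x))$ proves the claim. **End of Proof.**

### A.4 Proof of Theorem 1

The upper bound follows from Proposition 1 with $\rho=1/H$ and Lemma 2(a). By Lemma 3 it implies $K(\delta)=O(\ln H)$.

Let $K=K(\delta)+1$. By Lemma 2(b) a $(K,K/H)$-plan exists, and $K/H\le m/8$ for large $H$. Proposition 2 with $x=1/H$ gives
$$\Lambda(1/H)\le K+C+\eta^{-1}\ln K.$$
Applying the upper bound to the term $\ln K$ yields the lower bound. **End of Proof.**

### A.5 Proof of Theorem 2

Fix $j\ne k$, and let $R_{jk}=\sup_{q\in Q_j}R_q(g)$. For $q\in Q_j$, inequality (3) gives $E_qe^{-mg}\le1-mE_qg+m^2\le1$. So $R_{jk}\le1/m$. By Theorem 1 it suffices to show that $\Lambda_{jk}(x)/\ln(1/x)\to R_{jk}$ as $x\to0$.

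*Step 1. Upper bound.* Let $\theta>0$ satisfy $1/\theta>R_{jk}$. Then $E_qe^{-\theta g}<1$ for every $q\in Q_j$. The compact set $\{q:E_qe^{-\theta g}\ge1\}$ is thus disjoint from $Q_j$, and $\sigma_j$ is bounded away from zero on it. So there is $c\in(0,1]$ with
$$c\,(E_qe^{-\theta g}-1)\le\sigma_j(q)\qquad\text{for all }q.$$
The function $\varphi(z)=ce^{-\theta z}$ satisfies the hypotheses of Lemma 4. Hence $\Lambda_{jk}(x)\le\theta^{-1}\ln(1/x)+C_\theta$, with $C_\theta$ independent of $x$.

*Step 2. Lower bound.* This step uses Lundberg's ruin estimate. Take $q\in Q_j$ with $R=R_q(g)>0$, and draw states independently from $q$. For $z\ge0$, put $z_n=z+\sum_{t\le n}g(\omega_t)$, and let $\tau$ be the first $n$ with $z_n\le-1$.

By Lemma 3, $f(z_n)$ is a nonnegative supermartingale, and $f(z_\tau)\ge1$ if $\tau<\infty$. Thus $f(z)\ge\Pr(\tau<\infty)$. The martingale $\exp(-z_{n\wedge\tau}/R)$ is bounded by $e^{2/R}$. It tends to zero almost surely on $\{\tau=\infty\}$, because $E_qg>0$. Hence $e^{-z/R}\le e^{2/R}\Pr(\tau<\infty)$.

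It follows that $f(z)\ge e^{-(z+2)/R}$, so $\Lambda_{jk}(x)\ge R\ln(1/x)-2$. Taking the supremum over $q$ completes the proof. **End of Proof.**

### A.6 Proof of Theorem 3

Fix $j\ne k$. Write $G_\omega=G_{j\omega}$, $d=-g$ and $d_0=\min_{\omega\in\Omega_{jk}}d(\omega)>0$. A number $y\ge0$ is at most $G_\omega(x)$ exactly when some action pays at least $u_j-x+y\mathbf 1_{\{\omega\}}$ in all states. By Lemma 1,
$$G_\omega(x)=\inf_{q:\,q(\omega)>0}\frac{\sigma_j(q)+x}{q(\omega)}.\tag{7}$$
So $G_\omega$ is concave, nondecreasing and upper semicontinuous, and hence continuous on $[0,\infty)$. Moreover, $G_\omega(0)\ge0$ and
$$G_\omega(x)\ge x+G_\omega(0),\qquad G_\omega(tx)\ge t\,G_\omega(x)\ \text{ for }t\in[0,1].\tag{8}$$

Let $\omega\in\Omega_{jk}$. Since $R^*=0$, every $q\in Q_j$ has $q(\omega)=0$. For each $n$, the function $\sigma_j$ therefore has a positive minimum $c_n$ on $\{q:q(\omega)\ge1/n\}$. By (7), $G_\omega(x)\ge\min\{nx,c_n\}$. Thus
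$$G_\omega(x)/x\to\infty\qquad\text{as }x\to0.\tag{9}$$

*Step 1. Lower bound on $\Lambda_{jk}$.* From $Tf\le f$ and $f\ge0$ we get $q(\omega)f(z-d(\omega))\le f(z)+\sigma_j(q)$ for all $q$. By (7),
$$f(z-d(\omega))\le G_\omega(f(z)).$$
Start at $z=\Lambda_{jk}(x)$ and iterate along a sequence of weight $D$ allowed in the definition of $\Gamma_{jk}(x)$. This gives $D-z\le f(z-D)\le1$. Hence $\Lambda_{jk}(x)\ge\Gamma_{jk}(x)-1$.

*Step 2. Upper bound in terms of scaled maps.* Let $c=m/(2e|\Omega|)$. Take any $x_0\in(0,1/2]$ with $cG_\omega(x_0)\ge x_0$ for all $\omega\in\Omega_{jk}$. By (9), every small $x_0$ qualifies. The maps $\hat G_\omega=\min\{x_0,cG_\omega\}$ send $[0,x_0]$ to itself and fix $x_0$. For $0<x<x_0$, let $\hat\Gamma(x)$ be the supremum of the weights of the sequences in $\Omega_{jk}$ along which these maps keep $x$ strictly below $x_0$. We claim that
$$\Lambda_{jk}(x)\le\hat\Gamma(x)+C(x_0).\tag{10}$$

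Let $\chi(z)$ be the least point of $[0,x_0]$ that these maps carry to $x_0$ along every sequence of weight at least $z$. It exists by continuity. The function $\chi$ is nonincreasing, and the empty sequence shows that $\chi(z)=x_0$ for $z\le0$. Prefixing $\omega$ to a sequence shows that
$$\chi(z-d(\omega))\le\hat G_\omega(\chi(z))\le c\,G_\omega(\chi(z)).$$

Put $\varphi(z)=e^{-z}\chi(z)$. Fix $z>0$ and let $y=\varphi(z)\le1/2$. For $\omega\in\Omega_{jk}$, the last display and (8) give $\varphi(z-d(\omega))\le ec\,G_\omega(y)$. By (7),
$$\sum_{\omega\in\Omega_{jk}}q(\omega)\,\varphi(z+g(\omega))\le\frac m2\big(\sigma_j(q)+y\big).$$
In the other states $0\le g\le1$, so $\varphi(z+g)\le ye^{-g}\le y(1-g/2)$. By (3),
$$\sum_{\omega\notin\Omega_{jk}}q(\omega)\,\varphi(z+g(\omega))\le y\Big(1-\frac12E_qg\Big)\le y\Big(1-\frac m2+\sigma_j(q)\Big).$$
The two bounds add up to $y+(y+m/2)\sigma_j(q)\le y+\sigma_j(q)$. So $T\varphi(z)\le\varphi(z)$.

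Lemma 4 now gives $f(z+C(x_0))\le\chi(z)$ for $z\ge0$. Since $\chi(z)\le x$ whenever $z>\hat\Gamma(x)$, this proves (10).

*Step 3. The scaling factor is negligible.* Fix an integer $B>1/d_0$. By (9) we can take $x_0$ so small that $cG_\omega(y)\ge c^{1-B}y$ for all $y\le x_0$ and $\omega\in\Omega_{jk}$.

Consider a sequence of length $n$ and weight $D$ whose orbit $y_0=x$, $y_i=cG_{\omega_i}(y_{i-1})$ stays below $x_0$. Split it into blocks of length $B$. Delete the last state of each complete block, and delete the incomplete block at the end. We claim that the orbit of $x$ along the remaining sequence, under the unscaled maps $G_\omega$, is at most $y_{lB}$ after $l$ blocks.

Suppose that this is true for $l$. By (8), after $i\le B-1$ further steps the unscaled orbit is at most $c^{-i}y_{lB+i}$. By the choice of $x_0$, we have $c^{1-B}y_{lB+B-1}\le y_{(l+1)B}$. This proves the claim by induction.

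The remaining sequence is therefore allowed in the definition of $\Gamma_{jk}(x)$. We deleted at most $n/B+B$ states, each of weight at most one, and $n\le D/d_0$. Hence
$$\Gamma_{jk}(x)\ge\Big(1-\frac1{Bd_0}\Big)\hat\Gamma(x)-B.$$
As $B$ is arbitrary, Step 1 and (10) give $\Lambda(x)=(1+o(1))\Gamma(x)+O(1)$. The first claim of the theorem follows from Theorem 1.

Finally, suppose that $a^j$ is not weakly dominated. Then $G_{j\omega}(0)=0$ for all $\omega$. By continuity, any fixed sequence in $\Omega_{jk}$ is allowed once $x$ is small enough. So $\Gamma(x)\to\infty$. **End of Proof.**

### A.7 Proof of Proposition 3

Formula (7) does not depend on the value of $R^*$. If $q\in Q_j$ and $q(\omega)>0$, it gives $G_{j\omega}(x)\le x/q(\omega)$, so the hypothesis forces $d_j(\omega)=0$. Hence $R^*=0$.

If $\kappa=0$, then $G_{j\omega}(0)>0$ whenever $d_j(\omega)>0$. By (8), $\Gamma$ is bounded, and Theorem 3 applies. Suppose from now on that $\kappa>0$.

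*Step 1. Upper bound.* Fix $j\ne k$ and use the notation of Section A.6. For $\omega\in\Omega_{jk}$ let $\beta_\omega=e^{-d(\omega)/\kappa}$, so that $\gamma_{j\omega}\le\beta_\omega<1$. Choose $\nu>0$ so large that
$$cG_\omega(y)\ge e^{-\nu(1-\beta_\omega)}\,y^{\beta_\omega}\qquad\text{for all }y\in(0,1]\text{ and }\omega\in\Omega_{jk}.$$
Take $x_0\le e^{-\nu-1}$ small enough for (10) to hold. Along an orbit $y_i=cG_{\omega_i}(y_{i-1})$ that starts at $x$ and stays below $x_0$,
$$\ln(1/y_i)-\nu\le\beta_{\omega_i}\big(\ln(1/y_{i-1})-\nu\big).$$
If the sequence has weight $D$, it follows that $1\le e^{-D/\kappa}\ln(1/x)$. So $\hat\Gamma(x)\le\kappa\ln\ln(1/x)$. Inequality (10) and Theorem 1 give the upper bound.

*Step 2. Lower bound.* Let $(j,\omega)$ attain $\kappa$, and let $k$ be a best expert in state $\omega$. Write $d=d_j(\omega)$, $\gamma=\gamma_{j\omega}$ and $G=G_{j\omega}$. Choose $\nu>0$ with $2G(y)\le e^{\nu(1-\gamma)}y^\gamma$ on $(0,1]$.

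Put $K=K(\delta)+1$ and $\rho=K/H$. By Lemma 2(b) and Step 1 of Section A.3, there is a function $F$ satisfying (6). By (6) and (7), $F(z-d)\le G(F(z)+\rho)$. The numbers $y_i=F(K-id)+\rho$ therefore satisfy
$$y_0=\rho,\qquad y_{i+1}\le G(y_i)+\rho\le2G(y_i).$$
Let $n$ be the first index with $y_n>1$. Since $F(z)\ge-z$, we have $n\le(K+1)/d+1$. For $i<n$,
$$\ln(1/y_{i+1})+\nu\ge\gamma\big(\ln(1/y_i)+\nu\big).$$
Hence $\nu>\gamma^n\ln(1/\rho)$, which gives $K\ge\kappa\ln\ln(1/\rho)-O(1)$. As $\rho\le H^{-1/2}$ for large $H$, the lower bound follows. **End of Proof.**

### A.8 Proof of Proposition 4

Proposition 1 with $\rho=1/H$ gives $K^{\mathrm{int}}(H)\le\Lambda(1/H)+C+1$.

Conversely, let $K=K^{\mathrm{int}}(H)+1$, and take a plan whose regret on all subintervals of $\{1,\dots,H\}$ is at most $K$. For each residue $i$ modulo $H$, start this plan in period 1 and restart it in every period congruent to $i$. Averaged over $i$, the restarts cut an interval of $n$ periods into $1+(n-1)/H$ pieces, and the regret on each piece is at most $K$. By concavity, playing the average of the $H$ resulting actions is a $(K,K/H)$-plan.

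The argument of Section A.4 now gives the lower bound of Theorem 1 for $K^{\mathrm{int}}(H)$. Theorems 2 and 3 carry over because their proofs use only Theorem 1 and estimates of $\Lambda$. **End of Proof.**
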